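# Tight bounds for sparse relaxations of multilinear composite functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The composite relaxation of He and Tawarmalani convexifies an outer-function over a polytope $P$ that records bounded estimators of $d$ inner-functions. Their closed-form inequalities use one estimator of each inner-function at a time. In this paper, we determine, up to absolute constants, the worst-case loss when the outer-function is multilinear and an inequality may use at most $k$ estimators of each inner-function. The loss is the distance to the envelope over $P$, as a fraction of the largest gap between the envelopes over the bounding box. For degree two, it is $\Theta(1/k^2)$ for every $d\ge2$. For degree at most $\delta$, where $3\le\delta\le d$, it is $\Theta(S\min\{\delta,S\}/k^2)$ with $S=\min\{k,\ln d\}$. In particular, for unrestricted degree, $\Theta(\ln d/\sqrt\varepsilon)$ estimators per inner-function are necessary and sufficient to guarantee a small loss $\varepsilon$. The upper bounds are attained by a selection rule that ignores the outer-function. The lower bounds hold even when all sparse inequalities are imposed together. For a product of two functions, the worst-case loss of the inequalities of He and Tawarmalani lies between $1/27$ and $1/9$.

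**Keywords** Factorable programming · Composite relaxations · Sparse cutting planes · Multilinear functions · Convex order

**Mathematics Subject Classification** 90C26 · 90C30 · 41A17

## 1 Introduction

Factorable programming relaxes a composite function $\phi\circ(f_1,\dots,f_d)$ by replacing each inner-function with a bounded variable and relaxing $\phi$ over the resulting box [10]. He and Tawarmalani [7] replace this box with a polytope $P$, which also contains a variable for each bounded estimator of an inner-function.

They give two ways to use $P$. For a product of two functions with one estimator each, they derive eight inequalities besides those of McCormick, and apply them to every pair of estimators [7, Theorems 1 and 5, Example 5]. For a general multilinear outer-function with $n+1$ bounds per inner-function, they separate the convex hull over $P$ with a linear program that has $(n+1)^d$ constraints [7, Theorems 3 and 4]. The first method produces sparse inequalities and the second is exact. We ask how far the second can improve on the first, and how many estimators an inequality must use for the difference to be small.

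Later work describes the envelope over $P$ for supermodular, concave-extendable outer-functions, and treats infinitely many estimators through optimal transport [8]. Zhu, He and Tawarmalani [15] point out that exponentially many inequalities are needed even for one product. Sparse approximations of general polytopes are studied in [5]. We are not aware of an earlier bound on the strength of sparse inequalities for $P$. Classical interpolation of convex functions [13], applied to one inner-function at a time, gives a loss of $O(d/k^2)$ with $k$ estimators. For degree two, the same argument gives a bound proportional to the sum of the absolute coefficients, which can be of order $\sqrt d$ times the largest envelope gap [4].

We determine the worst-case loss, up to absolute constants, jointly in $k$, $d$ and the degree. The factor $d$ above can be reduced to $\ln^2d$, and no further. For degree two, it disappears. For degree three, it is replaced by $\min\{k,\ln d\}$, so the best rate that holds in all dimensions drops from $1/k^2$ to $1/k$. When $k=o(\ln d)$, there are instances in which the hull over $P$ closes almost all of the gap and the sparse inequalities close almost none of it.

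The proofs use several known ideas. Envelopes over products of simplices are multimarginal transport problems [2,8], and dropping estimators corresponds to the splitting operator of dual quantization [11]. Geometric breakpoints are a standard way to obtain relative error bounds [9]. We also use Grothendieck's inequality [1], a Bernstein-type bound for polynomials on a cube (compare [6]), and addressing by Hadamard codewords [3].

*Notation* We denote the concave and convex envelopes of $\phi$ over a set $X$ by $\operatorname{conc}_X(\phi)$ and $\operatorname{conv}_X(\phi)$. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

## 2 Sparse inequalities for composite functions

### 2.1 The sparse closure

We use the simplified polytope of [7, Sect. 3.4]. Given bounds $a_{i0}<\dots<a_{in}$, let $P=\prod_{i=1}^dP_i$, where

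$$P_i=\bigl\{u_i\in\mathbb R^{n+1}\bigm| a_{i0}\le u_{ij}\le\min\{a_{ij},u_{in}\},\ j=0,\dots,n\bigr\}.$$

The variable $u_{in}$ represents $f_i$. For $0<j<n$, the variable $u_{ij}$ represents an underestimator of $f_i$ that is bounded above by $a_{ij}$. The outer-function $\phi(u_{1n},\dots,u_{dn})$ is multilinear throughout. We discuss only overestimation, since $\phi$ can be replaced with $-\phi$.

A valid inequality $\phi\le\langle\alpha,u\rangle+\beta$ is *$k$-sparse* if, for every $i$, at most $k$ of $\alpha_{i1},\dots,\alpha_{i,n-1}$ are nonzero. Let $U_k(u)$ be the best upper bound on $\phi$ that such inequalities give at $u$.

Let $\mathcal J_k$ consist of the tuples $J=(J_1,\dots,J_d)$ with $\{0,n\}\subseteq J_i\subseteq\{0,\dots,n\}$ and $|J_i|\le k+2$. The polytope $P_J$ built from the estimators in $J$ is a coordinate projection of $P$. Therefore,

$$U_k(u)=\min_{J\in\mathcal J_k}\operatorname{conc}_{P_J}(\phi)(u_J).$$

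We measure errors against the largest gap over the box $B=\prod_i[a_{i0},a_{in}]$,

$$G(\phi)=\max_{x\in B}\bigl\{\operatorname{conc}_B(\phi)(x)-\operatorname{conv}_B(\phi)(x)\bigr\}.$$

The *worst-case loss* is

$$\Lambda(k,d,\delta)=\sup\frac{U_k(u)-\operatorname{conc}_P(\phi)(u)}{G(\phi)}.$$

The supremum is over all $n$, all bounds $a$, all $u\in P$, and all non-affine multilinear $\phi$ in $d$ variables of degree at most $\delta$. Both terms of the numerator lie between the envelopes over $B$, so $\Lambda\le1$.

Every $\bar u\in P$ arises from univariate convex inner-functions. On $[-1,1]$, take the estimators $\max\{a_{i0},\bar u_{ij}+x_i(a_{ij}-\bar u_{ij})\}$, let $f_i$ be their maximum over $j$, and evaluate at $x=0$.

### 2.2 An overview of the main results

We begin with a product of two functions.

**Theorem 1** *For every $k\ge1$,*

$$\frac1{3(2k+1)^2}\le\Lambda(k,2,2)\le\frac1{(2k+1)^2}.$$

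*Proof* See Appendix A.1. □

For $k=1$, the sparse closure is obtained by applying Theorems 1 and 5 of [7] to all pairs of estimators (see [8]). Thus, using any number of estimators together improves either bound on $f_1f_2$ by at most one ninth of the largest McCormick gap.

For the general case, let $S=\min\{k,\ln d\}$ and define

$$R(k,d,\delta)=\begin{cases}1/k^2&\text{if }\delta=2,\\ S\min\{\delta,S\}/k^2&\text{if }3\le\delta\le d.\end{cases}$$

**Theorem 2** *For all integers $k\ge1$ and $2\le\delta\le d$,*

$$c\,R(k,d,\delta)\le\Lambda(k,d,\delta)\le C\,R(k,d,\delta).$$

*Moreover, for every $u\in P$ there is a $J\in\mathcal J_k$, with $J_i$ determined by $(a_i,u_i,k,d)$, such that*

$$\operatorname{conc}_{P_J}(\phi)(u_J)-\operatorname{conc}_P(\phi)(u)\le C\,R(k,d,\delta)\,G(\phi)\tag{1}$$

*for every such $\delta$ and every multilinear $\phi$ of degree at most $\delta$.*

For sufficiently small $\varepsilon$, Theorem 2 gives the least $k$ that guarantees a loss of at most $\varepsilon$.

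| Multilinear outer-functions | Estimators per inner-function |
|---|---|
| Degree two, all $d$ | $\Theta(1/\sqrt\varepsilon)$ |
| Degree at most $\delta$ with $\delta\ge3$, all $d$ | $\Theta(\delta/\varepsilon)$ |
| Given $d\ge2$, all degrees | $\Theta(\ln d/\sqrt\varepsilon)$ |

Once $J$ is selected, the separation procedure of [7] can be run on $P_J$. Its linear program then has at most $(k+2)^d$ constraints, regardless of $n$.

### 2.3 Representing estimators by distributions

An affine change of each coordinate lets us assume that $B=[-1,1]^d$, unless stated otherwise. For probability measures $\mu=(\mu_1,\dots,\mu_d)$ with bounded supports in $\mathbb R$, let

$$V(\mu)=\max\bigl\{\mathbb E\,\phi(X)\bigm| X_i\sim\mu_i\text{ for all }i\bigr\}.$$

The next lemma restates Propositions 4 and 5 and Corollary 1 of [7]. It also uses the fact that a multilinear function is concave-extendable from the vertices of the product of simplices in that paper [12].

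**Lemma 1** ([7]) *Let $u\in P$, and let $\hat u_i(\cdot)$ be the least concave majorant of the points $(a_{ij},u_{ij})$. There is a unique probability measure $\mu_i$ on $\{a_{i0},\dots,a_{in}\}$ with $\hat u_i(a)=\int\min\{x,a\}\,d\mu_i(x)$ for $a\in[a_{i0},a_{in}]$. If $a_{ij}$ is in its support, then $u_{ij}=\hat u_i(a_{ij})$. Moreover, $\operatorname{conc}_P(\phi)(u)=V(\mu)$.*

We call $\mu$ the *marginals* of $u$. A *grid* is a finite set $T\subset[-1,1]$ containing $\pm1$. Its *size* is its number of interior points, and its *cells* are the open intervals between consecutive points.

Given $X\sim\nu$, we obtain $X^T\sim\nu^T$ by moving a point in a cell randomly to one of the two endpoints, preserving its mean. Points of $T$ do not move. The function $a\mapsto\mathbb E\min\{X^T,a\}$ is the linear interpolant of $a\mapsto\mathbb E\min\{X,a\}$ on $T$. For a tuple of grids, we write $\mu^T=(\mu_1^{T_1},\dots,\mu_d^{T_d})$.

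Recall that $\nu\preceq\nu'$ in convex order if the means agree and $\int(a-x)_+\,d\nu\le\int(a-x)_+\,d\nu'$ for all $a$. We use three facts repeatedly.

- If $T\subseteq T'$, then $\nu\preceq\nu^{T'}\preceq\nu^T$.
- $V$ is nondecreasing in each marginal for $\preceq$. Indeed, a mean-preserving kernel carries the smaller marginal to the larger one [14], and applying it to one coordinate preserves $\mathbb E\phi$.
- Given a coupling of one tuple of marginals and a joint law for each pair of corresponding coordinates, conditional sampling gives a coupling of the other tuple. We refer to this as *gluing*.

**Lemma 2** *(a) Let $u\in P$ have marginals $\mu$. Suppose that each grid $T_i$ either has size at most $k/2$, or has size at most $k$ and lies in $\operatorname{supp}\mu_i\cup\{\pm1\}$. Then there is a $J\in\mathcal J_k$, with $J_i$ determined by $(a_i,u_i,T_i)$, such that $\operatorname{conc}_{P_J}(\phi)(u_J)\le V(\mu^T)$.*

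*(b) Let $\phi$ have at most $d$ variables and degree at most $\delta$, and let $\mu$ be any marginals on $[-1,1]$. If $V(\mu^T)\ge V(\mu)+\eta$ for all grids of size at most $k$, where $\eta>0$, then $\Lambda(k,d,\delta)\ge\eta/G(\phi)$.*

*Proof* (a) If $T_i\subseteq\operatorname{supp}\mu_i\cup\{\pm1\}$, retain the estimators whose bounds lie in $T_i$. By Lemma 1, the resulting marginal is $\mu_i^{T_i}$. Otherwise, first replace each interior point of $T_i$ with the nearest point of $\operatorname{supp}\mu_i\cup\{\pm1\}$ on each side, obtaining $T_i'$. There is no mass strictly between two such neighbors, so $\mu_i^{T_i'}=\mu_i^{T_i\cup T_i'}\preceq\mu_i^{T_i}$.

(b) Take equally spaced bounds and set $u_{ij}=\int\min\{x,a_{ij}\}\,d\mu_i$. For every $J$, the marginals of $u_J$ are $\mu^T$, where $T$ consists of the retained bounds. Hence $U_k(u)\ge V(\mu)+\eta$. When all bounds are retained, no point moves by more than $2/n$. By gluing, $\operatorname{conc}_P(\phi)(u)\to V(\mu)$ as $n\to\infty$. □

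The following example shows that sparse inequalities can miss nearly all of the improvement available from $P$.

**Example 1** Consider $\phi=1-\prod_{i=1}^m(1-x_iy_i)$ over $[0,1]^{2m}$, for which $G(\phi)\le1$. Fix $0<\eta<1/2$, and let $M=1+4/\eta^2$. Give every variable the law $\nu$ of a random variable $X$ that takes the values $b_j=M^{1-2j}$, $j=1,\dots,4k$, with probabilities proportional to $b_j^{-2}$.

Each value contributes equally to $\mathbb EX^2$, and $M^{2-16k}\le\mathbb EX^2\le\eta/2$. Choose $m$ with $\eta/2\le m\,\mathbb EX^2\le\eta$. Since $0\le\phi\le\sum_i(x_i^2+y_i^2)/2$, the hull over $P$ confines $\phi$ to $[0,\eta]$ at the corresponding point.

Now take any grids of size at most $k$, and let $T$ be the union of those of $x_i$ and $y_i$. At least $2k$ of the disjoint intervals $(b_j/M,Mb_j)$ miss $T$. For each of them,

$$\mathbb E\bigl[(X^T)^2\bigm| X=b_j\bigr]\ge b_j^2+(b_j-b_j/M)(Mb_j-b_j)\ge(M-1)b_j^2 .$$

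Thus $\mathbb E(X^T)^2\ge\frac{M-1}2\mathbb EX^2$. Taking $x_i=y_i\sim\nu^T$, independently over $i$, gives $U_k\ge1-e^{-1/\eta}\ge1-\eta$. Since $2m\le M^{16k}$, it follows that $\Lambda(k,d,d)\to1$ whenever $k/\ln d\to0$. □

## 3 A rule for selecting estimators

In this section, we prove (1). By linear programming duality, $G(\phi)$ is the minimum, over affine functions $l$, of $\max_B(\phi-l)-\min_B(\phi-l)$. Subtracting an affine function does not change the loss. We may therefore assume that $G(\phi)=2$ and $|\phi|\le1$ on $B$. Fix $u\in P$, and let $\mu$ be its marginals.

### 3.1 Constructing the grids

Suppose that a monotone function takes values in an interval of length $L$. Cutting where it crosses $\kappa-1$ equally spaced levels gives a grid of size less than $\kappa$, on each cell of which the function oscillates by at most $L/\kappa$.

Fix an integer $\kappa\ge1$. Let $L=\ln(3d)$, $\tau=L/\kappa$ and $\sigma(x)=\sqrt{1-x^2}$. For $X\sim\mu_i$, the grid $T_i$ consists of the following points.

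1. The equally spaced points $-1+2j/\kappa$, $j=0,\dots,\kappa$.
2. The Chebyshev points $\cos(j\pi/\kappa)$, $j=0,\dots,\kappa$.
3. Cuts that make $\Pr(X<a)^{1/3}$ and $\Pr(X>a)^{1/3}$ oscillate by at most $1/\kappa$ on each cell.
4. If $\kappa\ge L$, cuts that make $\ln(F+1/d)$ oscillate by at most $\tau$ on each cell, for each of the six functions $F(a)$ given by

$$\Pr(X>a),\qquad\Pr(X<a),\qquad\mathbb E(X-a)_+,\qquad\mathbb E(a-X)_+,$$

$$H_i^+(a)=\mathbb E\bigl[\sigma(X)\mathbf 1_{X>a}\bigr],\qquad H_i^-(a)=\mathbb E\bigl[\sigma(X)\mathbf 1_{X<a}\bigr].$$

The size of $T_i$ is less than $10\kappa$. If $\kappa\ge L$, then $e^\tau-1\le2\tau$. Hence, on every cell $I$, each of the six functions satisfies

$$\sup_IF-\inf_IF\le2\tau\bigl(\inf_IF+1/d\bigr).\tag{2}$$

### 3.2 Outer-functions of arbitrary degree

**Lemma 3** *There are convex piecewise-linear functions $g_i$ on $[-1,1]$, with slopes in $[-1,1]$, such that $\sum_ig_i(x_i)\ge\phi(x)$ on $B$ and $\sum_i\int g_i\,d\mu_i=V(\mu)$.*

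*Proof* Let $A_i=\operatorname{supp}\mu_i\cup\{\pm1\}$. Linear programming duality gives functions $g_i$ on $A_i$ that satisfy the equality, and the inequality on $\prod_iA_i$. For $i=1,\dots,d$ in turn, replace $g_i(x_i)$ with

$$\max\Bigl\{\phi(x)-\sum_{j\ne i}g_j(x_j)\Bigm| x_j\in A_j\text{ for }j\ne i\Bigr\}.$$

This preserves feasibility and does not increase $g_i$. The new function is a maximum of affine functions with slopes $\partial_i\phi\in[-1,1]$. Finally, interpolate each $g_i$ linearly on $A_i$. The difference $\sum_ig_i-\phi$ is then multilinear on each box of the product grid and nonnegative at its vertices. It is therefore nonnegative on $B$. □

Let $c_i(a)\ge0$ be the jump in the slope of $g_i$ at $a\in(-1,1)$, so that $\sum_ac_i(a)\le2$. For $X\sim\mu_i$, let $e_i(a)=\mathbb E(X^{T_i}-a)_+-\mathbb E(X-a)_+$. By Lemma 3,

$$V(\mu^T)-V(\mu)\le\sum_i\sum_ac_i(a)\,e_i(a).\tag{3}$$

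The function $e_i$ vanishes on $T_i$. For $a$ in a cell $I=(\alpha,\beta)$, direct computation gives

$$e_i(a)=\int_I\frac{(\min\{a,x\}-\alpha)(\beta-\max\{a,x\})}{\beta-\alpha}\,d\mu_i(x).\tag{4}$$

The integrand is at most $(\beta-\alpha)/4$, and also at most $\operatorname{dist}(x,T_i)$.

**Proposition 1** *If $\kappa\ge L$, then $V(\mu^T)-V(\mu)\le6L^2/\kappa^2$.*

*Proof* Let $X\sim\mu_i$, let $\bar x_i$ be its mean, and define

$$D_i(a)=\mathbb E(X-a)_+-(\bar x_i-a)_+=\min\bigl\{\mathbb E(X-a)_+,\ \mathbb E(a-X)_+\bigr\}.$$

The key observation is that the following sum is bounded independently of $d$:

$$\sum_i\sum_ac_i(a)D_i(a)=\sum_i\Bigl(\int g_i\,d\mu_i-g_i(\bar x_i)\Bigr)\le V(\mu)-\phi(\bar x)\le2.\tag{5}$$

It remains to compare $e_i$ with $D_i$. Let $a\in I=(\alpha,\beta)$, $w=\beta-\alpha$ and $t=\Pr(X\ge\beta)$. Applying (2) to $\Pr(X>\cdot)$ gives $\mu_i(I)\le2\tau(t+1/d)$. Applying it to $\mathbb E(X-\cdot)_+$ gives $wt\le2\tau(\mathbb E(X-a)_++1/d)$. Also, $w\le2/\kappa\le2\tau$. Therefore,

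$$e_i(a)\le\tfrac14w\,\mu_i(I)\le\tau^2\bigl(\mathbb E(X-a)_++2/d\bigr).$$

The symmetric argument gives the same bound with $\mathbb E(a-X)_+$. Hence $e_i\le\tau^2(D_i+2/d)$. By (5) and $\sum_{i,a}c_i(a)\le2d$, the right-hand side of (3) is at most $6\tau^2$. □

### 3.3 Outer-functions of bounded degree

Bernstein's inequality states that a trigonometric polynomial of degree at most $\delta$ that is bounded by one has derivative bounded by $\delta$. Write $x_i=\cos\theta_i$, and apply the inequality to $t\mapsto\phi(\cos(\theta_1\pm t),\dots,\cos(\theta_d\pm t))$ with suitable signs. We obtain

$$\sum_i\sigma(x_i)\,|\partial_i\phi(x)|\le\delta\qquad\text{for all }x\in B.\tag{6}$$

**Proposition 2** *If $\phi$ has degree at most $\delta$, then $V(\mu^T)-V(\mu)\le\pi\delta/\kappa$. If, in addition, $\kappa\ge L$, then $V(\mu^T)-V(\mu)\le2\pi(\delta+2)L/\kappa^2$.*

*Proof* The grids contain the Chebyshev points, so passing from $X_i$ to $X_i^{T_i}$ changes $\theta_i\in[0,\pi]$ by at most $\pi/\kappa$. By (6), $\phi$ is $\delta$-Lipschitz in $\theta$ for the maximum norm. Gluing gives the first bound.

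For the second bound, observe that $\sigma$ decreases as $x$ moves toward the nearer of $\pm1$. The next Chebyshev point in that direction is thus within $\pi\sigma(x)/\kappa$ of $x$. By (4) and (2), for $a$ in a cell $I$,

$$e_i(a)\le\frac\pi\kappa\int_I\sigma\,d\mu_i\le\frac{2\pi\tau}\kappa\Bigl(\min\{H_i^+(a),H_i^-(a)\}+\frac1d\Bigr).\tag{7}$$

Let $X$ be an optimal coupling of $\mu$. Then $\sum_ig_i(X_i)=\phi(X)$ almost surely, so $\partial_i\phi(X)$ is a subgradient of $g_i$ at $X_i$. Write $c_i=c_i^++c_i^-$, where $c_i^+$ is the rise in $(g_i')_+$ and $c_i^-$ is the drop in $(g_i')_-$. Whenever $-1<X_i<1$,

$$|\partial_i\phi(X)|\ge\sum_{a<X_i}c_i^+(a)+\sum_{a>X_i}c_i^-(a).$$

Multiply by $\sigma(X_i)$, which vanishes at $\pm1$, take expectations, and sum over $i$. By (6),

$$\sum_i\sum_ac_i(a)\min\{H_i^+(a),H_i^-(a)\}\le\delta.$$

Substituting (7) into (3) completes the proof. □

### 3.4 Outer-functions of degree two

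Grothendieck's inequality [1] states that, for a real matrix $A$ and vectors $v_i,w_j$ in the unit ball of a real Hilbert space,

$$\sum_{i,j}A_{ij}\langle v_i,w_j\rangle\le K_G\max_{x,y\in B}x^\top Ay,$$

where $K_G$ is an absolute constant.

**Proposition 3** *If $\phi$ has degree two, then $V(\mu^T)-V(\mu)\le C/\kappa^2$.*

*Proof* We first dominate each $\mu_i^{T_i}$ by a measure that is close to $\mu_i$ in mean square. Let $q$ and $q^T$ be the nondecreasing quantile functions of $\mu_i$ and $\mu_i^{T_i}$. A cell $(\alpha,\beta)$ corresponds to the interval $(t_0,t_1)$, where $t_0=\Pr(X_i\le\alpha)$ and $t_1=\Pr(X_i<\beta)$. On this interval, $q$ and $q^T$ have the same integral and differ by at most $2/\kappa$. Outside such intervals, they agree almost everywhere.

For $t\in(t_0,t_1)$, the third family of grid points gives $t-t_0\le3t^{2/3}/\kappa$ and $t_1-t\le3(1-t)^{2/3}/\kappa$. With $\bar t=\min\{t,1-t\}$, it follows that, for all $t\in[0,1]$,

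$$\int_0^t(q-q^T)\le\Psi(t):=\min\bigl\{6\kappa^{-2}\bar t^{\,2/3},\ 2\bar t\bigr\}.$$

Let $\tilde q=q-\Psi'$, and let $\tilde\mu_i$ be the law of $\tilde q$ at a uniform point of $[0,1]$. Then $\int_0^t\tilde q\le\int_0^tq^T$, with equality at $t=1$. For every $a$,

$$\int_0^1(a-q^T)_+=\max_t\int_0^t(a-q^T)\le\int_0^1(a-\tilde q)_+ .$$

Hence $\mu_i^{T_i}\preceq\tilde\mu_i$. Moreover, $|\Psi'|\le\min\{2,\,6\kappa^{-2}\bar t^{\,-1/3}\}$, so $\|\Psi'\|_2\le14/\kappa^2$.

Let $\tilde X$ be an optimal coupling of $\tilde\mu$. Gluing gives a coupling $X$ of $\mu$ with the same means, such that $\|\tilde X_i-X_i\|_2\le14/\kappa^2$ and $|\tilde X_i+X_i|\le4$. Write the quadratic part of $\phi$ as $\frac12x^\top Ax$ with $A$ symmetric. Then

$$V(\mu^T)-V(\mu)\le\mathbb E\bigl[\phi(\tilde X)-\phi(X)\bigr]=\frac12\sum_{i,j}A_{ij}\,\mathbb E\bigl[(\tilde X_i-X_i)(\tilde X_j+X_j)\bigr].$$

For $x,y\in B$, put $v=(x+y)/2$ and $w=(x-y)/2$. We have $x^\top Ay=\phi(v)+\phi(-v)-\phi(w)-\phi(-w)\le4$. Grothendieck's inequality in $L^2$ now bounds the loss by $112K_G/\kappa^2$. □

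*Proof of the upper bound in Theorem 2* If $k<20$, then $R\ge1/400$, and (1) holds for any $J$. Otherwise, take $\kappa=\lfloor k/20\rfloor$ and obtain $J$ from Lemma 2(a). Proposition 3 covers $\delta=2$.

Let $\delta\ge3$. If $\kappa\ge L$, then $S=\ln d\ge L/2$, and Propositions 1 and 2 bound the loss by $CL\min\{\delta,L\}/k^2$. If $\kappa<L$, then $S\ge ck$. In this case, the first part of Proposition 2 and the trivial bound $G(\phi)$ bound the loss by $C\min\{1,\delta/k\}$. Both bounds are at most $CR$. □

## 4 Outer-functions that need many estimators

The constructions in this section make each variable matter at $\ell$ different probability scales. Its $k$ estimators must then be shared among these scales.

### 4.1 A marginal with many scales

Fix an integer $1\le\ell\le k$. For $s=0,\dots,\ell-1$, let $\nu$ be uniform on $[s/\ell,(s+1)/\ell]$. Give this interval mass $2^{-s-1}$ if $s<\ell-1$, and mass $2^{-s}$ if $s=\ell-1$. The density on the $s$th interval lies between $\ell2^{-s-1}$ and $\ell2^{-s}$. For $X\sim\nu$,

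$$\Pr(X\ge s/\ell)=2^{-s},\qquad\mathbb E(X-s/\ell)_+\le2^{1-s}/\ell.\tag{8}$$

We use variables $x_i$ indexed by strings $i\in\{0,1\}^{\ell-1}$. At level $s$, write $i=bv$, where the prefix $b$ has length $s$. Let $\operatorname{avg}_{s,v}$ denote the average over a uniform level $s$ followed by a uniform suffix $v$.

The following *nested coupling* will be useful. Let $t$ be uniform on $[0,1]$, and let $b_s$ be its first $s$ binary digits. Obtain $t_i$ by adding $i$, digitwise modulo two, to the first $\ell-1$ digits of $t$. Each $t_i$ is uniform, and, almost surely, $t_i<2^{-s}$ exactly when $i$ has prefix $b_s$. For each $(s,v)$, the variable $2^st_{b_sv}$ is also uniform.

Finally, for a vector $y$ indexed by $\{0,1\}^s$, define

$$\chi^b_{b'}=(-1)^{b\cdot b'},\qquad\hat y_b=2^{-s}\langle\chi^b,y\rangle.$$

Then $\sum_b\hat y_b^2=2^{-s}\|y\|_2^2$, and the transform of $\chi^b$ is the $b$th unit vector.

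### 4.2 Degree three

**Proposition 4** *If $1\le\ell\le k$ and $d\ge3\cdot4^{\ell-1}$, then $\Lambda(k,d,3)\ge\ell/(768k^2)$.*

*Proof* For each $(s,v)$, introduce vectors $y^{sv}$ and $z^{sv}$ indexed by $\{0,1\}^s$, and let

$$\phi=\operatorname{avg}_{s,v}\sum_bx_{bv}\,\hat y^{sv}_b\,\hat z^{sv}_b .$$

This function is trilinear and has $(2\ell+1)2^{\ell-1}\le d$ variables. By the Cauchy–Schwarz inequality, $|\phi|\le1$, so $G(\phi)\le2$.

Give each $x_i$ the marginal $\nu$. Give each coordinate of $y$ and $z$ the symmetric law whose square is uniform on $[0,1]$. In this proof, quantile functions are nonincreasing. Let $q$ be that of $\nu$, and define

$$\omega_s(t)=2^s(1-2^st)_+,\qquad\omega=\frac1\ell\sum_s\omega_s .$$

We first show that $V(\mu)\le\int q\omega$. Fix a coupling and a pair $(s,v)$, and let $b^*$ maximize $x_{bv}$. Since $x\ge0$, the $(s,v)$ term is at most $x_{b^*v}$ times the mean square of the coordinates of $(y^{sv},z^{sv})$. Let $\rho$ be the square of a uniformly chosen coordinate, and let $b$ be an independent uniform prefix. The expectation of the term is at most

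$$\mathbb E\bigl[x_{bv}\cdot2^s\rho\,\mathbf 1_{b=b^*}\bigr].$$

The first factor has law $\nu$. The event $b=b^*$ has probability $2^{-s}$ and is independent of $\rho$, so the second factor has quantile function $\omega_s$. The rearrangement inequality bounds the expectation by $\int q\omega_s$, as required.

Next, take any grids of size at most $k$. By monotonicity of $V$, we may leave the marginals of $y$ and $z$ unchanged and add the points $s/\ell$ to each grid $T_i$. Let $q_i$ be the quantile function of $\nu^{T_i}$. Using the nested coupling and an independent uniform sign, set

$$x_i=q_i(t_i),\qquad y^{sv}=z^{sv}=\pm\sqrt{1-2^st_{b_sv}}\;\chi^{b_s}.$$

These variables have the required marginals, and $\mathbb E\phi$ is the average over $i$ of $\int q_i\omega$.

Consider a cell of $T_i$ of width $w$ inside the $s$th interval. Its mass is $m\ge\ell w2^{-s-1}$. On the corresponding quantile interval, $q$ is affine, while $q_i$ equals the upper endpoint of the cell on the first half and the lower endpoint on the second half. There, $\omega$ is affine with slope at most $-4^s/\ell$. The cell therefore contributes at least

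$$\frac{4^s}\ell\cdot\frac{wm^2}{24}\ge\frac{\ell w^3}{96}$$

to $\int(q_i-q)\omega$. There are at most $k+\ell\le2k$ cells in $[0,1]$, and their widths sum to one. Hence $V(\mu^T)-V(\mu)\ge\ell/(384k^2)$, and Lemma 2(b) applies. □

### 4.3 Amplifying the loss with higher degree

A bounded polynomial of degree $O(r)$ can have slope $r$. Composing such a polynomial with a variant of the preceding construction multiplies the loss by a factor of order $r$.

**Proposition 5** *There is an absolute constant $c_0>0$ such that the following holds. If $r$ is a positive odd integer, $r\le c_0\ell$, $\ell\le k$, $d\ge16^\ell$ and $6r\le\delta\le d$, then $\Lambda(k,d,\delta)\ge c\,r\ell/k^2$.*

*Proof* See Appendix A.2. □

*Proof of the lower bound in Theorem 2* Theorem 1 covers $\delta=2$. For $\delta\ge3$, Proposition 4 with $\ell=\min\{k,1+\lfloor\log_4(d/3)\rfloor\}$ gives $\Lambda\ge cS/k^2$. This suffices when $\min\{\delta,S\}$ is below any fixed constant. Otherwise, apply Proposition 5 with $\ell=\min\{k,\lfloor\log_{16}d\rfloor\}$ and the largest odd $r\le\min\{\delta/6,c_0\ell\}$. Then $\ell\ge cS$ and $r\ge c\min\{\delta,S\}$. □

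## 5 Extension: simultaneous hulls

Since the selection rule ignores the outer-function, it also applies to the simultaneous hulls of [7, Sect. 5]. For a vector $\theta$ of outer-functions, let $\Theta^X$ be its graph over $X$, and let

$$K=\bigl\{\vartheta-\vartheta'\bigm|(x,\vartheta),(x,\vartheta')\in\operatorname{conv}(\Theta^B)\text{ for some }x\bigr\}.$$

**Corollary 1** *Let $\theta$ consist of any finite number of multilinear functions of degree at most $\delta$. Let $u\in P$, and let $J$ be as in Theorem 2. If $(u_J,\vartheta)\in\operatorname{conv}(\Theta^{P_J})$, then there is a point $(u,\vartheta')\in\operatorname{conv}(\Theta^P)$ with $\vartheta-\vartheta'\in C\,R(k,d,\delta)\,K$.*

*Proof* The sections of the two hulls at $u_J$ and $u$, and the set $K$, are compact and convex. In a direction $\beta$, their support functions are $\operatorname{conc}_{P_J}(\phi)(u_J)$, $\operatorname{conc}_P(\phi)(u)$ and $G(\phi)$, where $\phi=\langle\beta,\theta\rangle$. The inclusion thus follows from (1). □

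## 6 Conclusions

We determined, up to absolute constants, how closely sparse inequalities approximate the composite relaxation of a multilinear outer-function. For a product of two functions, the inequalities of [7] are always within one ninth of the largest McCormick gap of the envelopes over $P$. At a fixed small loss, the number of estimators needed per inner-function has order $\min\{\delta,\ln d\}$.

These are worst-case statements, normalized by the largest gap over the box. They compare sparse inequalities with the hull over $P$, which may itself be weaker than the hull of the composite function. The lower bounds do not cover formulations with additional variables. We have not optimized the constants in Theorem 2, and the one obtained from Proposition 5 is very small.

## A Appendix

### A.1 Proof of Theorem 1

Rescaling, subtracting an affine function and, if necessary, reflecting one marginal reduce the problem to $\phi=xy$ on $[0,1]^2$. Here $G(\phi)=1/2$. Let $m=2k+1$.

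For the lower bound, let both marginals be uniform, so that $V(\mu)=\mathbb EX^2$. The union $T$ of two grids of size at most $k$ has at most $m$ cells. If their widths are $w_j$, then

$$\mathbb E(X^T)^2-\mathbb EX^2=\sum_jw_j^3/6\ge\frac1{6m^2}.$$

Monotonicity of $V$ and Lemma 2(b) give the lower bound.

For the upper bound, let $X\sim\mu_1$ and $Y\sim\mu_2$, where $\mu$ are the marginals of a point $u\in P$. Put $z(a)=\Pr(X>a)$ and $w(b)=\Pr(Y>b)$. Since $\mathbb E\,XY=\iint\Pr(X>a,Y>b)\,da\,db$, the comonotone coupling is optimal and $V(\mu)=\iint\min\{z,w\}$. For $D\subseteq[0,1]^2$, define

$$l(D)=\iint_Dz+\iint_{D^c}w=V(\mu)+\iint_D(z-w)_++\iint_{D^c}(w-z)_+ .$$

Passing to $\mu^T$ replaces $z$ and $w$ with their averages over cells. Hence $V(\mu^T)\le l(D)$ whenever $D$ is, up to a null set, a union of products of cells.

Choose a continuous nondecreasing path $(a,b,t)$ from $(0,0,0)$ to $(1,1,1)$ along which $a$ and $b$ are $t$-quantiles of $X$ and $Y$. Cut it at points $(a_j,b_j,t_j)$, $j=0,\dots,m$, so that $a+b+t$ increases by $3/m$ on each piece. On $Z_{jj'}=(a_{j-1},a_j)\times(b_{j'-1},b_{j'})$, we have $z\le w$ if $j>j'$, and $z\ge w$ if $j<j'$. On $Z_{jj}$, we have $|z-w|\le t_j-t_{j-1}$. The arithmetic–geometric mean inequality thus gives $\iint_{Z_{jj}}|z-w|\le m^{-3}$.

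Let $D_1$ consist of all $Z_{jj'}$ with $j>j'$, together with the $Z_{jj}$ for odd $j$. Define $D_2$ in the same way with even $j$. Then $l(D_1)+l(D_2)\le2V(\mu)+m^{-2}$. So one of these sets, say $D$, satisfies $l(D)\le V(\mu)+1/(2m^2)$.

The set $D_1$ lies under a staircase with jumps at $a_2,a_4,\dots,a_{2k}$ and heights $b_1,b_3,\dots,b_{2k-1},1$. The set $D_2$ lies under one with jumps at $a_1,a_3,\dots,a_{2k-1}$ and heights $0,b_2,b_4,\dots,b_{2k}$. Each therefore uses at most $k$ interior grid points in each coordinate.

With the heights fixed, $l(D)$ is affine in the ordered jump positions, as long as each stays between two consecutive points of $\operatorname{supp}\mu_1\cup\{0,1\}$. We can thus move all the jumps to such points without increasing $l(D)$. We then move the heights to $\operatorname{supp}\mu_2\cup\{0,1\}$ in the same way. Lemma 2(a) gives $U_k(u)-V(\mu)\le1/(2m^2)=G(\phi)/m^2$. □

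For $k=1$, the two staircases give the overestimators $r_5$ and $r_2$ of [7, Theorem 5].

### A.2 Proof of Proposition 5

We use the notation of Sect. 4.1. The constant $c_0$ is chosen last, and no other constant depends on it.

*Step 1: the outer-function.* For $y$ indexed by $\{0,1\}^s$, let

$$\lambda_b(y)=\hat y_b^2+4^{-s}\sum_{b'}(1-y_{b'}^2).$$

The squares cancel, so $\lambda_b$ is multilinear of degree at most two. On the cube, $\lambda_b\ge0$ and $\sum_b\lambda_b=1$. Also, $\lambda_b(\pm\chi^b)=1$. Define

$$\gamma(x,y)=\tfrac12\operatorname{avg}_{s,v}\sum_b\lambda_b(y^{sv})\,(x_{bv}-s/\ell)\in[-1,1].$$

Let $\gamma_1,\dots,\gamma_N$ be $N=\ell^2$ copies of this function on disjoint variables. A bar will denote an average over these $N$ indices.

Define $p$ by $p(0)=0$ and $p'(w)=\sin^2(r\arcsin w)/(rw^2)$. Since $r$ is odd, $\sin(r\arcsin w)$ is, up to sign, the $r$th Chebyshev polynomial. Hence $p$ is an odd polynomial of degree $2r-1$. On $[-1,1]$,

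$$0\le p'\le\min\{r,1/(rw^2)\},\qquad|p|\le2,\qquad|p''|\le Cr^2,$$

and $p'\ge r/3$ on $[-1/r,1/r]$. The bound on $p''$ follows from Bernstein's inequality for $|w|\le1/2$. For $|w|\ge1/2$, it follows from the bound $r^2$ on the derivative of the Chebyshev polynomial.

For $w\in[-1,1]^N$, let $F(w)=\mathbb E\,p(\bar\epsilon)$, where the $\epsilon_j\in\{\pm1\}$ are independent with means $w_j$. Then $F$ is multilinear of degree at most $2r-1$, with $|F|\le2$ and $F(0)=0$. The variance of $\bar\epsilon$ is at most $\ell^{-2}$, and the partial derivatives of $F$ are averages of finite differences of $p$. Therefore,

$$|F(w)-p(\bar w)|\le r/\ell,\qquad\partial_jF\ge0,\qquad|\partial_j\partial_{j'}F|\le Cr^2/N^2.\tag{9}$$

With probability at least $3/4$, we have $|\bar\epsilon-\bar w|\le2/\ell$. For $\ell\ge8r$, this gives

$$\partial_jF(w)\ge\frac r{4N}\qquad\text{whenever }|\bar w|\le\frac1{2r}.\tag{10}$$

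Introduce one more variable $\rho$, and let $\phi=\rho\,F(\gamma_1,\dots,\gamma_N)$. This function is multilinear, has degree at most $6r-2$, and satisfies $G(\phi)\le4$. It has $1+\ell^2(\ell+1)2^{\ell-1}\le16^\ell$ variables. Give the $x$ variables the marginal $\nu$, let the $y$ variables be uniform on $\{\pm1\}$, and let $\rho$ be uniform on $[1/2,1]$.

*Step 2: an optimal coupling is concentrated.* In the nested coupling, let $x_i$ be the nonincreasing quantile of $\nu$ at $t_i$, and let $y^{sv}=\pm\chi^{b_s}$ with a uniform sign. By (8), $x_{b_sv}\ge s/\ell$. Using this coupling in every copy gives $\gamma_j\ge0$ for all $j$, so $V(\mu)\ge0$.

Now fix an optimal coupling, and let $W=F(\gamma_1,\dots,\gamma_N)$. Let $\langle\cdot\rangle$ denote the random average in which the copy is uniform, $(s,v)$ is chosen as in $\operatorname{avg}_{s,v}$, and $b$ has weight $\lambda_b(y^{sv})$. With $\xi=x_{bv}-s/\ell$, we have $\bar\gamma=\langle\xi\rangle/2$.

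Since $\lambda_b\le1$, (8) gives $\mathbb E\langle\xi_+\rangle\le2/\ell$. By (9), $\mathbb EW_+\le2r/\ell$. Moreover,

$$0\le V(\mu)=\mathbb E\,\rho W\le\mathbb EW_+-\tfrac12\mathbb EW_- .$$

Thus $\mathbb E|W|\le6r/\ell$ and $\mathbb E|p(\bar\gamma)|\le7r/\ell$. We also have $|p(w)|\ge\frac13\min\{1,r|w|\}$. For small $c_0$, two applications of Markov's inequality show that, with probability at least $1/2$,

$$|\bar\gamma|\le84/\ell\qquad\text{and}\qquad\langle\xi_+\rangle\le8/\ell.\tag{11}$$

On this event, $\langle\xi_-\rangle\le176/\ell$. Hence $\langle\mathbf 1_{\xi<-A/\ell}\rangle\le1/4$, where $A=704$.

*Step 3: the grids leave room to move.* Take any grids of size at most $k$. Let $h=c_1/k$, where $c_1\le1$ is an absolute constant fixed below. Call an $x$ variable *blocked* if its value is at distance less than $h$ from its grid. The blocked values of each variable form a set of length at most $2h(k+2)\le6c_1$.

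Consider a value in the $s'$th interval of $\nu$. Only levels $s\le s'+1+A$ can have $\xi\ge-A/\ell$. These levels satisfy $\ell^{-1}\sum_s2^s\le2^{s'+A+2}/\ell$, while the density of $\nu$ there is at most $\ell2^{-s'}$. Using $\lambda_b\le1$ again, we obtain

$$\mathbb E\bigl\langle\mathbf 1_{\text{blocked}}\,\mathbf 1_{\xi\ge-A/\ell}\bigr\rangle\le6c_1\,2^{A+2}.$$

Choose $c_1$ so that this is at most $1/16$. By Markov's inequality, there is an event $\mathcal E$ of probability at least $1/4$ on which (11) holds and $\langle\mathbf 1_{\text{blocked}}\rangle\le1/2$.

Let $\epsilon$ be a single independent uniform sign, and add $\epsilon h$ to every unblocked $x$ variable. Each such variable stays in the closure of its cell and keeps its conditional mean. Its new law therefore precedes $\nu^{T_i}$ in convex order.

The value $\gamma_j$ changes by $\epsilon\Delta_j$, where $0\le\Delta_j\le h/2$, and $\bar\Delta\ge h/4$ on $\mathcal E$. Write the new value of $F$ as $W_0+\epsilon\zeta$, where $W_0$ and $\zeta$ do not depend on $\epsilon$. By (9),

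$$\zeta\ge0\qquad\text{and}\qquad|W_0-W|\le Cr^2h^2.\tag{12}$$

On $\mathcal E$, every point $w$ of the segment from $\gamma-\Delta$ to $\gamma+\Delta$ satisfies $|\bar w|\le85/\ell\le1/(2r)$. Hence (9) and (10) give

$$\zeta\ge\zeta_0:=rh/16\qquad\text{and}\qquad|W_0|\le86r/\ell\qquad\text{on }\mathcal E.\tag{13}$$

*Step 4: recoupling $\rho$.* For a bounded random variable $Z$, let $\mathcal M(Z)$ be the largest value of $\mathbb E\,\rho Z$ over all couplings with $\rho$. The comonotone coupling gives

$$\mathcal M(Z)=\tfrac34\mathbb EZ+\tfrac18\mathbb E|Z-Z'|,$$

where a prime denotes an independent copy. By (12),

$$V(\mu)\le\mathcal M(W)\le\mathcal M(W_0)+Cr^2h^2.$$

On the other hand, $V(\mu^T)\ge\mathcal M(W_0+\epsilon\zeta)$ by monotonicity of $V$. Apply Jensen's inequality to the sign $\epsilon'$, and then use $\frac12(|a+\zeta|+|a-\zeta|)=|a|+(\zeta-|a|)_+$. This gives

$$\mathcal M(W_0+\epsilon\zeta)\ge\mathcal M(W_0)+\tfrac18\mathbb E\bigl(\zeta-|W_0-W_0'|\bigr)_+ .$$

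Since $\ell h\le1$, the range of $W_0$ in (13) can be partitioned into $M\le C/(\ell h)$ intervals of length at most $\zeta_0/2$. By the Cauchy–Schwarz inequality, with probability at least $1/(16M)$ both copies belong to $\mathcal E$ and fall in the same interval. The last expectation is therefore at least $\zeta_0/(32M)\ge c\,r\ell h^2$. We conclude that

$$V(\mu^T)-V(\mu)\ge(c\,\ell-Cr)\,r\,h^2 .$$

For sufficiently small $c_0$, the right-hand side is at least a positive constant times $r\ell/k^2$. Lemma 2(b) completes the proof. □
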